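\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Win}{\mathrm{Win}}
\DeclareMathOperator{\Last}{Last}
\DeclareMathOperator{\Succ}{Succ}
\DeclareMathOperator{\Visit}{Visit}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Pen}{Penalty}
\DeclareMathOperator{\MPen}{MPenalty}
\DeclareMathOperator{\RPen}{RPenalty}

\title{Permissive Equilibria in Multiplayer Reachability Games:\\
A Short Proof of the PSPACE Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

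\begin{document}
\maketitle

\begin{abstract}
We consider turn-based multiplayer reachability games on finite graphs. A profile of multi-strategies allows a set of moves after each history, and charges a non-negative penalty for each move it forbids. It is a permissive Nash (or subgame perfect) equilibrium when every way of choosing among the allowed moves is such an equilibrium. Goeminne and Monmege proved that the existence of a permissive equilibrium whose penalties respect given unary bounds is decidable in PSPACE, even if some players must win in one outcome or in all outcomes. We give a short proof that treats both solution concepts at once and uses no outside result except Savitch's theorem. Our certificates have a height that does not depend on the penalty bounds. The proof therefore also covers bounds written in binary, a case that was left open.
\end{abstract}

\section{Introduction}

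A system made of several components, each with its own goal, can be modelled as a \emph{multiplayer game played on a graph}. Synthesizing a stable behaviour for it then means finding an \emph{equilibrium}. In a Nash equilibrium (NE), no player benefits from changing strategy alone. In a subgame perfect equilibrium (SPE), this remains true after every history.

An equilibrium names a single move in each situation, and gives no guidance if that move turns out to be unavailable. A \emph{multi-strategy} names a set of moves instead. A profile of multi-strategies is a \emph{permissive} equilibrium if all the strategy profiles it contains are equilibria. To measure how much freedom it leaves, each player is charged a \emph{penalty} for the edges he blocks. The \emph{main} penalty is paid along the plays that respect the profile, and the \emph{retaliation} penalty is paid after someone has departed from it.

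Goeminne and Monmege~\cite{GM} introduced these notions for reachability games. They ask whether some permissive equilibrium has penalties below given bounds, and possibly makes a given set of players win in one outcome or in all outcomes. Their main theorem places these problems in PSPACE when the bounds are written in unary. For SPEs both penalties may be bounded, and for NEs only the main one.

\paragraph*{Related works.}
Permissiveness was first studied for two-player zero-sum games, by comparing sets of plays~\cite{BJW} and then through penalties~\cite{BDMR,BMOU}. Brihaye and Goeminne~\cite{BG} combine penalties with quantitative reachability. For ordinary equilibria in reachability games, the complexity of constrained existence is studied in~\cite{BBGR,BBGT,CFGR}.

The only proof we know of the theorem above is the original one. It characterizes permissive NEs by trees, using the determinacy of zero-sum games to punish deviations. It characterizes permissive SPEs separately, by forests of suitably chosen subgame trees, using the reduction of SPEs to one-shot deviations~\cite{BBMR}. Each tree is then made finite in three layers (a core, an expanded core and a completion of the branches) and compressed to a height polynomial in the game and in the values of the bounds. Finally, an alternating algorithm is given for trees and extended to forests.

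\paragraph*{Contribution.}
We prove the theorem with one characterization, one tree and one algorithm. Two observations make this possible.

First, we record at each history the players who are sure to win, and the players who cannot win \emph{however they deviate}. Being an equilibrium then becomes one local rule, required along the allowed histories for NEs and everywhere for SPEs (Theorem~\ref{thm:charac}). Deviations are simply branches of the same tree, so we need no punishing strategies, one-shot deviations or forests.

Second, a permissive equilibrium with bounded penalties can always be fast-forwarded to a history from which the allowed cycles change nothing (Lemma~\ref{lem:settled}). Doing so as we unfold it directly yields a finite tree of height $O(n^3|V|^2)$, for $n$ players and $|V|$ vertices, whatever the penalty bounds.

The resulting Theorem~\ref{thm:main} is stronger than the original one. It holds for bounds in binary, which answers a question raised in the conclusion of~\cite{GM}, and it allows bounds on retaliation penalties for NEs too.

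Several ingredients are borrowed. Finite trees whose leaves point back to ancestors come from~\cite{GM}, as do labels recording penalties and obligations to win or lose. Our local rule merges the conditions on internal and external deviations of~\cite{GM}. Our count of deviations by player, vertex and set of winners follows the indexing of their forests, itself inspired by~\cite{BBGR}. Removing cycles to get a depth independent of the weights is done for zero-sum games in~\cite[Proposition~3.3]{BG}. Stopping each branch at a repetition is a standard way to work in polynomial space~\cite{AR,BBMU,CFGR}.

\section{Multiplayer reachability games}

A \emph{reachability game} has a set $N=\{1,\dots,n\}$ of players and a finite directed graph $(V,E)$ in which every vertex has a successor. It comes with a partition $(V_i)_{i\in N}$ of $V$, a target set $F_i\subseteq V$ for each player, and an initial vertex $v_0$.

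A \emph{history} is a finite path starting in $v_0$, and a \emph{play} is an infinite one. We write $\le$ for the prefix order. The last vertex of a history $h$ is $\Last(h)$, and $\Succ(h)$ is the set of successors of that vertex. Player $i$ \emph{owns} $h$ if $\Last(h)\in V_i$. For a history or play $\pi$, let $\Visit(\pi)$ be the set of players $i$ such that $\pi$ contains a vertex of $F_i$. Player $i$ \emph{wins} a play $\rho$ if $i\in\Visit(\rho)$, and \emph{loses} it otherwise.

The \emph{position} of a history $h$ is the pair $(\Last(h),\Visit(h))$. Since $\Visit$ can only grow, the number of different positions among the prefixes of one history is at most
\[K=(n+1)\,|V|.\]

As each history has one owner, we view a \emph{strategy profile} as a single function $\sigma$ with $\sigma(h)\in\Succ(h)$ for all histories $h$. A history or play $\pi\ge h$ \emph{follows $\sigma$ from $h$} if $u=\sigma(g)$ whenever $h\le g$ and $gu\le\pi$. It \emph{follows $\sigma_{-i}$ from $h$} if this holds for those $g$ that player $i$ does not own. The plays of the second kind are those that player $i$ can obtain after $h$ by changing his strategy alone.

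The profile $\sigma$ is an \emph{NE after $h$} if no player $i$ both loses the play that follows $\sigma$ from $h$ and wins some play that follows $\sigma_{-i}$ from $h$. It is an \emph{NE} if it is an NE after $v_0$, and an \emph{SPE} if it is an NE after every history.

\section{Permissiveness in strategies}

A \emph{multi-strategy profile} $\Theta$ maps each history $h$ to a non-empty set $\Theta(h)\subseteq\Succ(h)$. The moves in $\Theta(h)$ are \emph{allowed} and the others are \emph{blocked}. Following $\Theta$ or $\Theta_{-i}$ from $h$ is defined as above, with $u\in\Theta(g)$ in place of $u=\sigma(g)$. A history or play is \emph{consistent} if it follows $\Theta$ from $v_0$. We write $\sigma\lesssim\Theta$ if $\sigma(h)\in\Theta(h)$ for all $h$. The consistent plays are exactly the outcomes of these profiles $\sigma$. If all of them are NEs (resp.\ SPEs), then $\Theta$ is a \emph{permissive NE} (resp.\ \emph{permissive SPE}).

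The edges carry weights $w\colon E\to\N$. Suppose that player $i$ owns $h$ and allows the set $A\subseteq\Succ(h)$. The vector $\cost(h,A)\in\N^n$ has $i$-th entry $\sum_{u\in\Succ(h)\setminus A}w(\Last(h),u)$, and its other entries are $0$.

\begin{definition}[Penalties~\cite{GM}]
The penalty of player $i$ from a history $h$ is
\[\Pen_i(\Theta,h)=\sup\Big\{\sum_{h\le g<\rho}\cost_i(g,\Theta(g))\ \Big|\ \rho\text{ is a play that follows $\Theta$ from $h$}\Big\}.\]
His \emph{main penalty} is $\MPen_i(\Theta)=\Pen_i(\Theta,v_0)$. His \emph{retaliation penalty} $\RPen_i(\Theta)$ is the supremum of $\Pen_i(\Theta,h)$ over the inconsistent histories $h$ that he owns, with $\sup\emptyset=0$.
\end{definition}

\begin{definition}[Weakly and strongly winning~\cite{GM}]
The profile $\Theta$ is \emph{weakly} (resp.\ \emph{strongly}) \emph{winning} for a set $\Win\subseteq N$ if $\Win\subseteq\Visit(\rho)$ for some (resp.\ every) consistent play~$\rho$.
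\end{definition}

\begin{example}\label{ex:loop}
The following one-player game appears in~\cite{GM}. It has edges $(v_0,v_0)$, $(v_0,v_1)$ and $(v_1,v_1)$, all of weight $1$, and target $v_1$. Always allowing every edge is not a permissive NE, since the player may then stay in $v_0$ forever. For $k\ge1$, let $\Theta^k$ allow every edge, except that it blocks $(v_0,v_0)$ at the histories $v_0^j$ with $j>k$. Then $\Theta^k$ is a permissive SPE, and both its penalties equal $1$.
\end{example}

We treat the three problems of~\cite{GM} together. The solution concept, NE or SPE, is fixed from now on.

\begin{problem}\label{pb}
The input is a weighted reachability game, bounds $m,r\in(\N\cup\{\infty\})^n$, and sets $\Win_\exists,\Win_\forall\subseteq N$. Decide whether there is a permissive equilibrium $\Theta$ that is weakly winning for $\Win_\exists$, strongly winning for $\Win_\forall$, and satisfies
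\begin{equation}\label{eq:bounds}
\MPen_i(\Theta)\le m_i\quad\text{and}\quad\RPen_i(\Theta)\le r_i\qquad\text{for all }i\in N.
\end{equation}
\end{problem}

We call such a $\Theta$ a \emph{solution}. The constrained penalty problem of~\cite{GM} is the case $\Win_\exists=\Win_\forall=\emptyset$. Its weakly winning variant is the case $\Win_\forall=\emptyset$, and its strongly winning variant is the case $\Win_\exists=\emptyset$. Section~\ref{sec:charac} expresses the requirements by local rules, and Section~\ref{sec:comput} uses these rules to solve Problem~\ref{pb} in polynomial space.

\section{Characterization of permissive equilibria}\label{sec:charac}

A \emph{label} is a triple $(W,L,b)$ made of two sets of players and a \emph{budget} $b\in(\mathbb Z\cup\{\infty\})^n$. Vectors are compared componentwise, and $\infty-k=\infty$. A multi-strategy profile $\Theta$ gives each history $h$ a \emph{canonical label} $\lambda^\Theta_h=(W^\Theta_h,L^\Theta_h,b^\Theta_h)$:
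\begin{itemize}
\item $W^\Theta_h$ is the set of players who win every play that follows $\Theta$ from $h$;
\item $L^\Theta_h$ is the set of players $i$ who lose every play that follows $\Theta_{-i}$ from $h$;
\item the budget starts at $b^\Theta_{v_0}=m$, becomes $b^\Theta_{hu}=b^\Theta_h-\cost(h,\Theta(h))$ after an allowed move $u$, and is reset to $b^\Theta_{hu}=r$ after a blocked move $u$.
\end{itemize}

\begin{definition}[Local rules]
Let player $i$ own $h$, and let $\emptyset\ne A\subseteq\Succ(h)$. Suppose that $h$ has a label $(W_h,L_h,b_h)$, and that each $hu$ with $u\in\Succ(h)$ has a label $(W_{hu},L_{hu},b_{hu})$. The \emph{rules at $h$} for $A$ are:
\begin{itemize}
\item[(R1)] $L_h\cap\Visit(h)=\emptyset$;
\item[(R2)] if $u\in A$, then $W_h\subseteq W_{hu}$, $L_h\subseteq L_{hu}$ and $b_{hu}\le b_h-\cost(h,A)$;
\item[(R3)] if $u\in\Succ(h)\setminus A$, then $L_h\cap\{i\}\subseteq L_{hu}$ and $b_{hu}\le r$;
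\item[(R4)] if $u\in A$ and $u'\in\Succ(h)\setminus\{u\}$, then $i\in W_{hu}$ or $i\in L_{hu'}$.
\end{itemize}
\end{definition}

For canonical labels we always take $A=\Theta(h)$. They satisfy (R1)--(R3) at every history. Indeed, a player of $\Visit(h)$ wins all plays extending $h$. A play that follows $\Theta$ or $\Theta_{-j}$ from $hu$ also does so from $h$ if $u$ is allowed, and for $\Theta_{-i}$ this is true of every $u$. The conditions on budgets hold with equality.

Rule (R4) says that the owner can never regret an allowed move.

\begin{theorem}\label{thm:charac}
Let $\Theta$ be a multi-strategy profile.
\begin{enumerate}
\item It is a permissive NE (resp.\ SPE) if and only if its canonical labels satisfy \textup{(R4)} at every consistent history (resp.\ at every history).
\item It satisfies~\eqref{eq:bounds} if and only if $b^\Theta_h\ge0$ for every history $h$.
\end{enumerate}
\end{theorem}

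\begin{proof}
(1) Fix a history $g$. We show that some $\sigma\lesssim\Theta$ is not an NE after $g$ if and only if (R4) fails at some history that follows $\Theta$ from $g$. Taking $g=v_0$ gives the claim for NEs, and taking all $g$ gives it for SPEs.

Suppose that player $i$ loses the play $\rho$ that follows $\sigma$ from $g$, and wins a play $\rho'$ that follows $\sigma_{-i}$ from $g$. Their longest common prefix $h$ follows $\Theta$ from $g$ and is owned by $i$. Let $hu\le\rho$ and $hu'\le\rho'$, so that $u=\sigma(h)\in\Theta(h)$ and $u'\ne u$. The play $\rho$ shows that $i\notin W^\Theta_{hu}$, and $\rho'$ shows that $i\notin L^\Theta_{hu'}$. So (R4) fails at $h$.

Conversely, suppose that $h$ follows $\Theta$ from $g$, and that (R4) fails at $h$ for $i,u,u'$. Then $i$ loses a play $\rho$ that follows $\Theta$ from $hu$, hence from $g$, and wins a play $\rho'$ that follows $\Theta_{-i}$ from $hu'$. No extension of $hu'$ is a prefix of $\rho$. We can therefore choose $\sigma\lesssim\Theta$ such that $\rho$ follows $\sigma$ from $g$ and $\rho'$ follows $\sigma_{-i}$ from $hu'$. Since $i$ owns $h$, the play $\rho'$ follows $\sigma_{-i}$ from $g$. So $\sigma$ is not an NE after $g$.

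(2) The budget of a consistent history is $m$ minus the costs paid so far. The budget of any other history is $r$ minus the costs paid since the last blocked move. Hence all budgets are non-negative if and only if, for all $i$, we have $\MPen_i(\Theta)\le m_i$, and $\Pen_i(\Theta,g)\le r_i$ for every history $g$ whose last move is blocked.

The supremum of $\Pen_i(\Theta,g)$ over these $g$ equals $\RPen_i(\Theta)$. To see this, sum the costs of player $i$ along a play that follows $\Theta$ from an inconsistent history. Starting the sum earlier, just after the last blocked move, cannot decrease it. Starting it at the first history of its range that $i$ owns does not change it, and the sum is $0$ if there is no such history. These two facts give the two inequalities.
\end{proof}

\section{Computation of permissive equilibria}\label{sec:comput}

We now show that a solution exists exactly when the rules can be met on a finite tree of polynomial height. Let $M$ be the largest finite entry of $m$ and $r$, or $0$ if there is none. Let $\Lambda$ be the finite set of labels whose budget entries lie in $\{0,\dots,M\}\cup\{\infty\}$.

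\subsection{Certificates}

A \emph{labelled tree} is a prefix-closed set of histories, called \emph{nodes}, with root $v_0$. Each node $x$ has a label $\lambda_x=(W_x,L_x,b_x)\in\Lambda$. A node $x$ is either a \emph{leaf}, with no child, or an \emph{inner} node, with all the children $xu$ for $u\in\Succ(x)$. An inner node also carries a non-empty set $A_x\subseteq\Succ(x)$.

A node $x$ is \emph{main} if $u\in A_y$ whenever $yu\le x$. It is \emph{closing} if $W_x\subseteq\Visit(x)$ and some proper prefix of $x$ has the same position and the same label as $x$.

\begin{definition}[Certificate]
A \emph{certificate} is a finite labelled tree such that:
\begin{itemize}
\item[(C1)] with the sets $A_x$, rules (R1)--(R3) hold at all inner nodes, and (R4) holds at all main inner nodes (for NEs) or at all inner nodes (for SPEs);
\item[(C2)] every leaf is closing;
\item[(C3)] $b_{v_0}\le m$, $\Win_\forall\subseteq W_{v_0}$, and $\Win_\exists\subseteq\Visit(x)$ for some main node $x$.
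\end{itemize}
\end{definition}

\begin{proposition}\label{prop:sound}
If there is a certificate, then there is a solution.
\end{proposition}

\begin{proof}
For a leaf $x$, let $\overline x$ be a proper prefix with the same position and label. For an inner node $x$, let $\overline x=x$. In both cases $\overline x$ is an inner node. We map each history $h$ to a node $\nu(h)$ with the same position, and define $\Theta$, by
\[\nu(v_0)=v_0,\qquad \nu(hu)=\overline{\nu(h)}\,u,\qquad \Theta(h)=A_{\overline{\nu(h)}}.\]
Give each history $h$ the label of $\nu(h)$. This extends the labelling of the tree, because $\nu(x)=x$ for every node $x$. The rules at $h$ for $\Theta(h)$ are then exactly the rules at the node $\overline{\nu(h)}$. If $h$ is consistent, this node is main, by induction on $h$. So (R1)--(R3) hold at all histories, and (R4) holds at all consistent histories (for NEs) or at all histories (for SPEs).

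We compare these labels with the canonical ones.
\begin{itemize}
\item $W_h\subseteq W^\Theta_h$. Along a play that follows $\Theta$ from $h$, the map $\nu$ descends the finite tree until it meets a leaf, say at the prefix $g\ge h$. By (R2) and (C2), $W_h\subseteq W_g\subseteq\Visit(g)$.
\item $L_h\subseteq L^\Theta_h$. Let $i\in L_h$, and take a play that follows $\Theta_{-i}$ from $h$. By (R2) and (R3), we have $i\in L_g$ for all its prefixes $g\ge h$. By (R1), player $i$ loses it.
\item $0\le b_h\le b^\Theta_h$. This follows by induction on $h$ from (C3), (R2) and (R3).
\end{itemize}
The two inclusions transfer (R4) to the canonical labels. By Theorem~\ref{thm:charac}, $\Theta$ is a permissive equilibrium that satisfies~\eqref{eq:bounds}. It is strongly winning for $\Win_\forall$, since $\Win_\forall\subseteq W^\Theta_{v_0}$. It is weakly winning for $\Win_\exists$, since the main node given by (C3) is a consistent history and so extends to a consistent play.
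\end{proof}

\subsection{Certificates of polynomial height}

In this subsection, $\Theta$ is a solution. Its canonical labels belong to $\Lambda$ by Theorem~\ref{thm:charac}. We order labels by
\[(W,L,b)\preceq(W',L',b')\quad\text{if}\quad W\subseteq W',\ \ L\subseteq L'\ \text{ and }\ b\ge b'.\]
By (R2), we have $\lambda^\Theta_h\preceq\lambda^\Theta_{h'}$ whenever $h'$ follows $\Theta$ from $h$.

A \emph{return} of $h$ is a history $h'>h$ that follows $\Theta$ from $h$ and has the same position as $h$. It is \emph{idle} if $\lambda^\Theta_{h'}=\lambda^\Theta_h$ and $W^\Theta_h\subseteq\Visit(h)$. A history is \emph{settled} if all its returns, if any, are idle. For instance, take $\Theta^k$ from Example~\ref{ex:loop}, with $m=r=1$. The histories $v_0,\dots,v_0^k$ are not settled, because the player is sure to win but has not won yet. Their return $v_0^{k+1}$ is settled, because it has no return itself.

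\begin{lemma}\label{lem:settled}
Every history is settled or has a settled return.
\end{lemma}

\begin{proof}
Suppose that $h_0$ is a counterexample. A return of a return of $h_0$ is a return of $h_0$. So there is an infinite sequence $h_0<h_1<\cdots$ in which each $h_{k+1}$ is a non-idle return of $h_k$. Its limit is a play $\rho$ that follows $\Theta$ from each $h_k$, and therefore $W^\Theta_{h_k}\subseteq\Visit(\rho)=\Visit(h_k)$. As no step is idle, the label must change at every step. This gives an infinite strictly increasing chain in the finite set $\Lambda$, which is impossible.
\end{proof}

\begin{proposition}\label{prop:complete}
If there is a solution, then there is a certificate of height at most $H=(n+2)K(K+1)$.
\end{proposition}

\begin{proof}
Fix a consistent history $z$ with $\Win_\exists\subseteq\Visit(z)$. We fast-forward each history $h$ to a history $h^*$ as follows. If $h\le z$, then $h^*$ is the longest prefix of $z$ with the same position as $h$. Otherwise, $h^*$ is a settled history equal to $h$ or to a return of $h$, given by Lemma~\ref{lem:settled}. In both cases $h^*$ has the position of $h$ and follows $\Theta$ from $h$, so $\lambda^\Theta_h\preceq\lambda^\Theta_{h^*}$.

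\medskip\noindent\emph{Construction.}
We build the tree from the root down. Each node $x$ imitates a history $s(x)$ with the same position, called its \emph{source}. The root has source $v_0^*$ and label $\lambda^\Theta_{v_0^*}$. A closing node becomes a leaf, which ensures (C2). Any other node $x$, with source $h$ and owner $i$, gets $A_x=\Theta(h)$ and the following children:
\begin{itemize}
\item if $u$ is allowed, $xu$ has source $(hu)^*$ and label $\lambda^\Theta_{(hu)^*}$;
\item if $u$ is blocked, $xu$ has source $hu$ and label $(\emptyset,\,L^\Theta_{hu}\cap\{i\},\,r)$. We call it a \emph{restart}.
\end{itemize}
Sources strictly extend one another along a branch, and main nodes have consistent sources.

Each rule that the canonical labels satisfy at $h$ also holds at $x$. Indeed, $\lambda_x\preceq\lambda^\Theta_h$, and $\lambda^\Theta_{hu}\preceq\lambda_{xu}$ for allowed $u$, and both changes preserve the rules. For blocked $u$, the rules look only at the budget of the child and at whether its set $L$ contains $i$, and these are unchanged. Theorem~\ref{thm:charac} thus gives (C1).

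\medskip\noindent\emph{Height.}
Call a node \emph{guided} if its source is a prefix of $z$. The root is guided. No restart is guided, since its source is inconsistent. Call a node \emph{ordinary} if it is neither guided nor a restart. An ordinary node has a settled source and carries the canonical label of that source. Consider a path of inner nodes starting at the root. None of its nodes is closing, and they have at most $K$ different positions.
\begin{itemize}
\item The path has at most $K$ guided nodes. The source of each is the longest prefix of $z$ with its position. As the sources differ, so do the positions.
\item The path has at most $(n+1)K$ restarts. Restarts have only $n+1$ possible labels, all with $W=\emptyset$. A second restart with the same position and label would be closing.
\item The path has at most $K$ ordinary nodes in a row. If $x<y$ lie in such a row, then $s(y)$ follows $\Theta$ from $s(x)$. If they had the same position, $s(y)$ would be a return of the settled history $s(x)$. This return would be idle, so $y$ would be closing.
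\end{itemize}
So the path consists of at most $(n+2)K$ non-ordinary nodes, each followed by at most $K$ ordinary ones. The tree has height at most $H$, and in particular it is finite.

\medskip\noindent\emph{Condition \textup{(C3)}.}
From $\lambda^\Theta_{v_0}\preceq\lambda_{v_0}$ we get $b_{v_0}\le m$ and $\Win_\forall\subseteq W_{v_0}$. The ancestors of a guided node are guided. Hence a guided node is main, and it is not closing because its position differs from theirs. If its source is $h<z$, then its child for the move $u$ with $hu\le z$ is guided too. Descending from the root, we thus reach a main node $x$ with source $z$, and $\Win_\exists\subseteq\Visit(z)=\Visit(x)$.
\end{proof}

\subsection{Decision problems over permissive equilibria}

\begin{theorem}\label{thm:main}
For NEs and for SPEs, Problem~\ref{pb} is in \textup{PSPACE}, with the weights and the penalty bounds written in binary (and hence also in unary). In particular, so are the constrained penalty problem and its weakly and strongly winning variants.
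\end{theorem}

\begin{proof}
By Propositions~\ref{prop:sound} and~\ref{prop:complete}, it suffices to decide whether there is a certificate of height at most $H$. A non-deterministic machine guesses the label of the root, checks it against (C3), and then guesses the tree in depth-first order. At each node $x$, it does one of two things. It may declare $x$ a leaf and check that $x$ is closing. Or it may guess $A_x$ and the labels of the children, check the rules required by (C1), and visit the children in turn. It rejects if the depth exceeds $H$. One extra bit, tested at the end, records whether it has met a main node $x$ with $\Win_\exists\subseteq\Visit(x)$.

These checks need only the nodes of the current branch, with their sets $A_x$ and the labels of their children. This amounts to $O(H\,|V|)$ labels of $O(n\log(M+2))$ bits each, where $H=O(n^3|V|^2)$. The machine therefore runs in polynomial space, and $\mathrm{NPSPACE}=\mathrm{PSPACE}$ by Savitch's theorem~\cite{Sav}.
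\end{proof}

\begin{remark}
For SPEs, the bound for Problem~\ref{pb} is tight. If all penalty bounds are infinite, a solution exists exactly when some ordinary SPE makes all players of $\Win_\exists\cup\Win_\forall$ win. That problem is PSPACE-complete~\cite{BBGR,BBGT}.
\end{remark}

\section{Conclusion}

In reachability games, permissive NEs and SPEs differ only in where one local rule is enforced. Fast-forwarding to settled histories turns any solution into a certificate of polynomial height. The penalty bounds affect only the size of the labels, which is why binary encoding needs no extra work.

The proof of Theorem~\ref{thm:charac} uses only that each play is won or lost by each player, so it applies to any Boolean objectives. Our certificates, in contrast, rely on reachability. It would be interesting to find their counterpart for parity objectives, one of the extensions proposed in~\cite{GM}.

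\end{document}
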